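# Increasing Returns to Communication in Decoupled Systems: Optimal Sparsity Patterns for Consensus Costs and Optimal Clusters for Matched Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal $\mathcal H_2$ cost of state feedback depends on the sparsity pattern imposed on the closed-loop mappings. The plant consists of finitely many decoupled subsystems, and communication is free of delay. Suppose that the subsystems are identical or of first order, and that the cost is of consensus type (nonpositive off-diagonal weights). We show that communication then has increasing returns: installing one link never lowers the value of another. As a result, the pattern that minimizes cost plus link prices can be found exactly from polynomially many Riccati equations. For arbitrary heterogeneous subsystems and state weights, we obtain the same conclusion for the optimal partition into clusters at a uniform link price, provided that the disturbances enter through the control channels with a common intensity. Without these assumptions both problems are NP-hard, even for single integrators. We apply the results to first-order consensus and vehicular platoons on a ring.

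## I. Introduction

We consider the joint design of a state-feedback controller and its communication architecture for a distributed system with decoupled subsystem dynamics. Following System Level Synthesis (SLS) [2], the architecture is described by a sparsity pattern on the closed-loop mappings, which an implementation of the controller inherits.

For a fixed pattern this problem is well understood. Jensen and Bamieh [1] parameterized the closed loops explicitly and solved the $\mathcal H_2$ problem for banded patterns. A Riccati-based solution for general patterns appears in [3]. The platoon computations in [1] show two opposite behaviors. With a local error objective, each widening of the band helps less than the previous one. With a deviation from average objective, it helps more. This suggests a question about all patterns, banded or not: *does a given link become more or less valuable when other links are installed?*

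The answer determines how the pattern should be chosen. Existing methods for choosing it use sparsity-promoting penalties [4]–[6], mixed-integer programming [7], or evolutionary search [8]. Guarantees for greedy selection rest on exact or approximate diminishing returns [9]. Decay estimates [10], [11] give a sufficient communication radius, but do not identify the best pattern. In coalitional control, where subsystems are grouped into clusters, the exponential number of partitions is a recognized obstacle [12]. These works treat more general plants than ours. However, we are not aware of an exact polynomial method for general weights even when the subsystems are decoupled.

Our main contribution is to show that returns to communication are increasing for two classes of decoupled systems, and that this makes architecture design exactly solvable.

1. For identical or first-order subsystems with a consensus-type cost, the optimal cost is a submodular function of the set of links (Theorem IV.2). Cost plus link prices can therefore be minimized over all patterns with polynomially many Riccati equations. The best cost allowed by a link budget can be matched with fewer than one extra link per site on average (Theorem VI.1).
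2. For matched disturbances of common intensity, the cost of a cluster is a submodular function of its members, whatever the subsystems and state weights (Theorem V.1). The optimal partition at a uniform link price, and the optimal split in two, again require only polynomially many Riccati equations (Theorem VI.2).
3. For identical subsystems we characterize the sign patterns of the cost that guarantee increasing returns (Theorem IV.3). We also prove NP-hardness when the assumptions are dropped or the link budget is enforced exactly (Theorem VI.3).

Several ingredients come from earlier work. Submodularity of traces of functions of principal submatrices was studied in [13], [14], and we borrow the closed-walk argument of [13]. Submodularity of static quadratic programs with M-matrices and indicator variables was shown in [15]. The combinatorial algorithms are classical [16]–[19], and clustering by a submodular entropy function appears in [20]. What we add is that the optimal control cost has this structure for subsystems of any order, together with the consequences for design and their limits.

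Section II collects preliminaries and Section III states the design problems. Sections IV and V prove the two submodularity results, and Section VI turns them into algorithms. Section VII revisits the examples of [1]. Longer proofs are in the Appendix.

## II. Notation & Preliminaries

The set of sites is $V=\{1,\dots,N\}$. If a matrix $X$ is block partitioned by sites, $X_S$ is its principal submatrix on $S\subseteq V$. The *graph* of a symmetric $X$ joins $i\ne j$ when $X_{ij}\neq0$. We write $\overline{\mathcal R}_s$ for the stable, strictly proper, real rational transfer matrices. The squared $\mathcal H_2$ norm is normalized to equal the energy of the impulse response.

### A. Submodular Functions

A set function $F$ is *submodular* if
$$F(S)+F(T)\ge F(S\cup T)+F(S\cap T).$$
Equivalently, the saving $F(S)-F(S\cup\{i\})$ is nondecreasing in $S\not\ni i$. A submodular *cost* thus has increasing returns. The minimizers of a submodular function are closed under intersection, so there is a least one. We use three known results.

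- **(F1)** A submodular function on $m$ elements can be minimized with a number of evaluations and arithmetic operations polynomial in $m$ [16].
- **(F2)** If it is also unchanged by complementation, it can be minimized over nonempty proper subsets with $O(m^3)$ evaluations [17].
- **(F3)** For Hermitian $X\succ0$, the function $S\mapsto\log\det X_S$ is submodular (Kotelyanskii's inequality; see [13, Eq. (1.1)]).

### B. Complete Bernstein Functions

A *complete Bernstein function* has the form
$$f(\lambda)=f_0+f_1\lambda+\int_{(0,\infty)}\frac{\lambda}{\lambda+t}\,d\mu(t),\tag{1}$$
where $f_0,f_1\ge0$ and $\mu$ is a positive measure with $\int(1+t)^{-1}d\mu<\infty$. This class is closed under finite pointwise limits on $(0,\infty)$ [21, Ch. 7]. It contains $\lambda^\alpha$ for $0<\alpha<1$, with $d\mu=\pi^{-1}\sin(\pi\alpha)\,t^{\alpha-1}dt$.

For any $c>0$, expanding the integrand in a geometric series gives
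$$f(c-z)=f(c)-\sum_{k\ge1}\beta_kz^k,\qquad \beta_k=f_1\delta_{k1}+\int\frac{t\,d\mu(t)}{(c+t)^{k+1}}\ge0.\tag{2}$$
The series converges absolutely for $|z|\le c$, because $\sum\beta_kc^k=f(c)-f(0)$. If $f$ is not affine, every $\beta_k$ is positive.

## III. Problem Formulation

We consider the plant
$$\dot x_n=A_nx_n+B_{1,n}w_n+B_{2,n}u_n,\quad n\in V,\qquad z=\begin{bmatrix}C_1x\\u\end{bmatrix},\tag{3}$$
with each $(A_n,B_{2,n})$ stabilizable. We write $A,B_1,B_2$ for the corresponding block diagonal matrices and $H:=C_1^TC_1$ for the state weight. A block diagonal positive definite control weight reduces to the identity by rescaling each $u_n$.

### A. Closed-Loop Mappings

Let $\Phi^x,\Phi^u$ be the closed-loop mappings from $B_1w$ to $x$ and $u$. Such a pair is produced by an internally stabilizing controller $u=Kx$ if and only if
$$(sI-A)\Phi^x-B_2\Phi^u=I,\qquad\Phi^x,\Phi^u\in\overline{\mathcal R}_s,\tag{4}$$
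and then $K=\Phi^u(\Phi^x)^{-1}$ [1], [2].

A *link* is an ordered pair $(i,n)$ with $i\neq n$, and a *pattern* $E$ is a set of links. Put
$$S_n:=\{n\}\cup\{i:(i,n)\in E\}.$$
The closed loops *have pattern* $E$ if their $(i,n)$ blocks vanish whenever $i\notin S_n$. The controller then has an implementation in which site $n$ transmits only to $S_n$ [1, Sec. VIII].

Let $J(E)$ be the infimum of the squared $\mathcal H_2$ norm from $w$ to $z$ over all solutions of (4) with pattern $E$. For $S\subseteq V$ and $\epsilon>0$, let $P_{S,\epsilon}$ be the stabilizing solution of
$$A_S^TP+PA_S-PB_{2,S}B_{2,S}^TP+H_S+\epsilon I=0.\tag{5}$$
As $\epsilon\downarrow0$ it decreases to a limit $P_S$. Computing $P_S$ counts below as solving one Riccati equation. The following column decomposition is standard; cf. [3].

**Lemma III.1.** *For every pattern,*
$$J(E)=\sum_{n\in V}J_n(S_n),\qquad J_n(S):=\operatorname{tr}\big(B_{1,n}^T[P_S]_{nn}B_{1,n}\big).$$

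*Proof.* Fix $n$ and put $S=S_n$. By (4), an impulse in one component of $w_n$ produces an exponentially decaying trajectory of the subsystems in $S$. Its initial state $x^0$ is a column of $B_{1,n}$ placed at site $n$. Completing the square gives
$$\|z\|_2^2+\epsilon\|x\|_2^2\ge(x^0)^TP_{S,\epsilon}x^0.$$
Letting $\epsilon\to0$ and summing proves the lower bound.

Conversely, apply the gain $-B_{2,S}^TP_{S,\epsilon}$ to the subsystems in $S$. Take block column $n$ of the resulting closed loops and pad it with zeros. Since the dynamics are decoupled, the columns obtained for $n\in V$ together satisfy (4). Their cost is at most the stated sum with $P_{S,\epsilon}$ in place of $P_S$. ∎

The proof supplies controllers whose cost tends to $J(E)$, so it remains to choose $E$.

### B. Optimal Architecture Design

Given a price $\rho(E)$, the first problem is

**Optimal pattern design:**
$$\min_E\ J(E)+\rho(E).\tag{6}$$

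We allow any submodular $\rho$. Examples are a sum of individual link prices, or a price paid once for each pair of sites that communicates in either direction. Another example arises when each link follows a prescribed route and each cable in use is paid for once.

In the second problem links are two-way and sites relay information, as in coalitional control [12]. The architecture is then a partition $\Pi$ of $V$ into clusters, and a cluster $S$ needs $|S|-1$ links. Because the plant is decoupled, $K$ is block diagonal with respect to $\Pi$ exactly when the closed loops are. The optimal cost over all such stabilizing controllers is therefore
$$J(\Pi)=\sum_{S\in\Pi}h(S),\qquad h(S):=\sum_{n\in S}J_n(S).$$
With a price $p\ge0$ per link, the second problem is

**Optimal cluster design:**
$$\min_\Pi\ \sum_{S\in\Pi}\big(h(S)+p(|S|-1)\big).\tag{7}$$

### C. Two Classes of Systems

We say that the subsystems are *identical* if
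$$A_n=\bar A,\quad B_{2,n}=\bar B_2,\quad B_{1,n}=\sigma_n\bar B_1,\quad H=Q\otimes Y+I\otimes Y_0,\tag{8}$$
with scalars $\sigma_n$ and matrices $Q,Y,Y_0\succeq0$. We say that they are *first order* if
$$\dot x_n=a_nx_n+\sigma_nw_n+b_nu_n,\quad b_n\ne0,\quad H=Q\succeq0,\tag{9}$$
with real scalar coefficients that may vary with $n$.

**Assumption C (consensus-type cost).** Either (8) or (9) holds, and $Q_{ij}\le0$ for all $i\neq j$.

Every weighted graph Laplacian $Q$ satisfies the sign condition.

**Assumption M (matched disturbances).** There is a scalar $\sigma$ such that $B_{1,n}=\sigma B_{2,n}$ for all $n$.

Assumption M places no further restriction on the subsystems or on $H$. The consensus and platoon examples of [1] satisfy both assumptions.

## IV. Consensus Costs: Increasing Returns for Links

We first reduce identical subsystems to one scalar function. Let $f(\lambda)$ be the optimal cost of a single subsystem $(\bar A,\bar B_1,\bar B_2)$ with state weight $\lambda Y+Y_0$.

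**Lemma IV.1.** *Let $Q\succeq0$ have arbitrary signs.*

*(a) For identical subsystems, $f$ has the form (1) on $[0,\infty)$, and*
$$J_n(S)=\sigma_n^2\,[f(Q_S)]_{nn}.\tag{10}$$

*(b) For first-order subsystems, put $\tilde Q_{ij}=|b_ib_j|Q_{ij}+a_i^2\delta_{ij}$. Then*
$$J_n(S)=(\sigma_n/b_n)^2\big(a_n+[(\tilde Q_S)^{1/2}]_{nn}\big).$$

*Proof.* See the Appendix. ∎

The next theorem splits the benefit of communication into nonnegative amounts. Each amount belongs to a group of sites and is earned only when the whole group may respond to the disturbance.

**Theorem IV.2.** *Under Assumption C there are numbers $v_n(T)\ge0$ such that, for every $S\ni n$,*
$$J_n(S)=J_n(\{n\})-\sum_{\{n\}\subsetneq T\subseteq S}v_n(T).\tag{11}$$
*Moreover, $v_n(T)=0$ unless $T$ is connected in the graph of $Q$. Consequently $E\mapsto J(E)$ and $S\mapsto h(S)$ are submodular.*

*Proof.* Consider identical subsystems. Choose $c>\|Q\|$ and put $W=cI-Q$. Then $W$ is entrywise nonnegative, and every $W_S$ has its spectrum in $[0,c]$. By (2) and (10),
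$$J_n(S)=\sigma_n^2\Big(f(c)-\sum_{k\ge1}\beta_k[(W_S)^k]_{nn}\Big).\tag{12}$$
The entry $[(W_S)^k]_{nn}$ is the sum of $W_{i_0i_1}\cdots W_{i_{k-1}i_k}$ over all closed walks $n=i_0,i_1,\dots,i_k=n$ in $S$.

Define $v_n(T)$ as the sum of $\sigma_n^2\beta_kW_{i_0i_1}\cdots W_{i_{k-1}i_k}$ over closed walks at $n$, of all lengths, whose set of visited sites is exactly $T$. This number is nonnegative, does not depend on $S$, and vanishes when $T$ is disconnected. Regrouping (12) gives (11). For first-order subsystems, apply the same argument to $\tilde Q$ and $f(\lambda)=\sqrt\lambda$.

For fixed $T$, the function $S\mapsto-\mathbf 1[T\subseteq S]$ is submodular. Hence so is $J$. The same holds for $h$, since
$$h(S)=\sum_{n\in S}J_n(\{n\})-\sum_{T\subseteq S,\,|T|\ge2}\ \sum_{n\in T}v_n(T).\qquad∎$$

**Example IV.1.** Increasing returns can defeat greedy design. Take three single integrators with $\sigma=(1,0,0)$ and state cost
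$$(x_1-mx_2)^2+m^4(x_2-x_3)^2,\qquad m\ge1.$$
Here $J_1(S)=[Q_S^{1/2}]_{11}$, so $J_1(\{1\})=J_1(\{1,3\})=1$. Since $Q_{\{1,2\}}\succeq\frac{m^2}{m^2+1}e_1e_1^T$ and the square root is operator monotone, $J_1(\{1,2\})\ge1-\frac1{2m^2}$. On the other hand, $\xi=(1,1/m,1/m)^T$ lies in $\ker Q$, so
$$J_1(V)=(e_1-\xi)^TQ^{1/2}e_1\le\sqrt2/m.$$
At a price of $1/m$ per link, no single link pays for itself. Greedy addition stops at the value $1$, while the optimum of (6) is at most $(2+\sqrt2)/m$.

The sign condition cannot be weakened, except by changing the signs of local coordinates.

**Theorem IV.3.** *Fix identical subsystems with all $\sigma_n=1$ and $f$ not affine. Fix a symmetric assignment of signs $+,-,0$ to the off-diagonal entries of $Q$. Then $J$ is submodular for every $Q\succeq0$ with these signs if and only if every cycle in the graph of $Q$ contains an even number of positive entries.*

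*Proof.* See the Appendix. ∎

## V. Matched Disturbances: Increasing Returns for Clusters

We next allow arbitrary subsystems and an arbitrary state weight. Individual links may now have diminishing returns, by Theorem IV.3. Under Assumption M the cost of a cluster is nevertheless submodular. Define
$$G(s):=C_1(sI-A)^{-1}B_2,\qquad\Omega(\omega):=I+G(j\omega)^*G(j\omega),$$
and let $d_n$ be the sum of the real parts of the eigenvalues of $A_n$ in the open right half plane.

**Theorem V.1.** *Under Assumption M,*
$$h(S)=\frac{\sigma^2}{2\pi}\int_{-\infty}^\infty\log\det\Omega_S(\omega)\,d\omega+2\sigma^2\sum_{n\in S}d_n,\tag{13}$$
*and $h$ is submodular. In particular, the loss caused by a partition $\Pi$ is*
$$J(\Pi)-h(V)=\frac{\sigma^2}{2\pi}\int_{-\infty}^\infty\log\frac{\prod_{S\in\Pi}\det\Omega_S(\omega)}{\det\Omega(\omega)}\,d\omega.\tag{14}$$

For one fixed plant, (13) is a classical consequence of the return difference identity [22] and Bode's integral. The point here is that the costs of all clusters come from principal minors of the same matrix $\Omega$. We give the derivation because the examples of interest are not detectable.

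*Proof.* Write $B=B_{2,S}$, $P=P_{S,\epsilon}$ and $R=(j\omega I-A_S)^{-1}$. Equation (5) gives
$$(I+B^TPRB)^*(I+B^TPRB)=I+B^TR^*(H_S+\epsilon I)RB=:\Omega_{S,\epsilon}.$$
Since $A$ and $B_2$ are block diagonal, $\Omega_{S,0}=\Omega_S$. Let $\zeta_k$ and $\nu_k$ be the eigenvalues of $A_S-BB^TP$ and $A_S$, respectively. Taking determinants,
$$\log\det\Omega_{S,\epsilon}(\omega)=\sum_k\log\frac{|j\omega-\zeta_k|^2}{|j\omega-\nu_k|^2}.$$
For every complex $\zeta$,
$$\lim_{T\to\infty}\frac1{2\pi}\int_{-T}^T\log\frac{|j\omega-\zeta|^2}{\omega^2}\,d\omega=|\operatorname{Re}\zeta|.$$
The function $\log\det\Omega_{S,\epsilon}$ is nonnegative, so it is integrable. All $\zeta_k$ are stable, and therefore
$$\begin{aligned}\frac1{2\pi}\int\log\det\Omega_{S,\epsilon}\,d\omega&=-\operatorname{tr}(A_S-BB^TP)-\sum_k|\operatorname{Re}\nu_k|\\&=\operatorname{tr}(B^TPB)-2\sum_{n\in S}d_n.\end{aligned}$$
Let $\epsilon\downarrow0$, using the integrand at $\epsilon=1$ as a dominating function. Since $h(S)=\sigma^2\operatorname{tr}(B^TP_SB)$, we obtain (13). Its integrand is submodular by (F3), and its last term is additive in $S$. ∎

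*Remark 1.* The right side of (14) is $2\sigma^2$ times the usual expression for the total correlation rate among the blocks of a Gaussian process with spectral density $\Omega$. For two clusters this is a mutual information rate.

*Remark 2.* Suppose that $A$ is Hurwitz but coupled, that $B_1=\sigma B_2$ is block diagonal, and that the cluster constraint is placed on $\Phi^u$ alone. Then $\Phi^u$ is a free parameter [1, App. A]. The disturbances in a cluster $S$ are best rejected by the optimal regulator of the whole plant that uses the inputs in $S$. The same calculation gives (13) with $d_n=0$, so Theorem VI.2 below also applies to this problem.

## VI. Optimal Architectures

### A. Optimal Patterns

We call a method *polynomial* if it uses a number of Riccati equations and exact arithmetic operations that is polynomial in $N$ and the subsystem dimensions. Finite precision is addressed in Remark 3.

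**Theorem VI.1.** *Let Assumption C hold, with $N\ge2$.*

*(a) For every submodular price $\rho$, given by evaluations, problem (6) is solved exactly by a polynomial method. There is a least optimal pattern, and it is invariant under every permutation of the sites that preserves $J$ and $\rho$.*

*(b) For $\rho(E)=p|E|$, a pattern that is optimal at one price contains every pattern that is optimal at a higher price.*

*(c) Given an integer budget $L\ge0$, a polynomial method finds a pattern $E$ with*
$$|E|\le L+N-2,\qquad J(E)\le\min_{|E'|\le L}J(E').$$

*Proof.* By Theorem IV.2, $J+\rho$ is submodular on $N(N-1)$ elements. Each evaluation needs $N$ Riccati equations, so (F1) applies. The least minimizer is unique and hence invariant. This proves (a).

Part (b) is the usual monotonicity argument [19]. If $E$ and $E'$ are optimal at prices $p<p'$, submodularity gives
$$\begin{aligned}&J(E\cup E')+p|E\cup E'|+J(E\cap E')+p'|E\cap E'|\\&\qquad\le J(E)+p|E|+J(E')+p'|E'|-(p'-p)|E'\setminus E|.\end{aligned}$$
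Optimality forces $E'\setminus E=\emptyset$. Part (c) is proved in the Appendix. ∎

When $\rho$ is a sum of link prices, (6) separates into $N$ problems on $N-1$ elements, one for each site.

### B. Optimal Clusters

**Theorem VI.2.** *Under Assumption C or Assumption M, problem (7) is solved exactly by a polynomial method. There is a unique coarsest optimal partition. The best partition into exactly two clusters can be found with $O(N^3)$ Riccati equations.*

*Proof.* In both cases $h$ is submodular. The last claim is (F2) applied to $h(S)+h(V\setminus S)$.

For the others we use the Dilworth truncation; cf. [18]. Put $g(S)=h(S)+p(|S|-1)$, which is submodular, and write $y(S)=\sum_{i\in S}y_i$. For $k=1,\dots,N$ compute
$$y_k:=\min\{g(S)-y(S\setminus\{k\}):\ k\in S\subseteq\{1,\dots,k\}\}.$$
Each step is one application of (F1). By construction, $y(S)\le g(S)$ for every nonempty $S$. Every partition therefore has value at least $y(V)$.

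Call a nonempty set *tight* if $y(S)=g(S)$. The minimizer at step $k$ is a tight set containing $k$. If tight sets $S,T$ intersect, then
$$y(S\cup T)=y(S)+y(T)-y(S\cap T)\ge g(S)+g(T)-g(S\cap T)\ge g(S\cup T),$$
so their union is tight. Merging the intersecting minimizers gives a partition into tight sets. It has value $y(V)$ and is optimal.

The maximal tight sets likewise form an optimal partition. Any optimal partition consists of tight sets, and so refines this one. ∎

For spatially-invariant data on $\mathbb Z_N$, uniqueness makes the coarsest optimal partition invariant under shifts. Its clusters are then the cosets of a subgroup. If $N$ is prime, either full centralization or full decentralization solves (7).

*Remark 3.* Suppose that a submodular $F$ on $m$ elements is available only through a fixed rational approximation $\hat F$ with $|\hat F-F|\le\delta$. Then $\hat F(S)-2\delta|S|^2$ is exactly submodular. Indeed, the error changes each mixed second difference by at most $4\delta$, and the added term lowers it by $4\delta$. Applied to this function, the methods for (6) and (7) return a solution within $O(m^2\delta)$ of the optimum.

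### C. Limits of Tractability

**Theorem VI.3.** *Consider single integrators $\dot x_n=u_n+\sigma_nw_n$ with a rational weight $Q\succeq0$. It is NP-hard to find a solution within $N^{-3}/10$ of the optimal value for each of the following:*

*(a) problem (6) with a uniform link price, all $\sigma_n=1$, and no sign condition on $Q$;*

*(b) problem (7) with $\sigma_n\in\{0,1\}$ and no sign condition on $Q$;*

*(c) minimizing $J(E)$ subject to $|E|\le L$, with $\sigma_n\in\{0,1\}$, under Assumption C.*

*Proof.* See the Appendix. ∎

By (a), Assumption M does not suffice for general patterns. By (b), the common intensity in Assumption M cannot simply be dropped. By (c), the allowance of extra links in Theorem VI.1(c) cannot be removed unless P = NP.

## VII. Applications

We return to the examples of [1] on the ring $\mathbb Z_N$. Each subsystem is a chain of $r$ integrators driven by $u_n+w_n$, and $Q$ weights the positions. First-order consensus is the case $r=1$, and the vehicular platoon is $r=2$. Applying (13) to one subsystem gives
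$$f(\lambda)=\frac1{2\pi}\int\log\Big(1+\frac{\lambda}{\omega^{2r}}\Big)d\omega=\frac{\lambda^{1/(2r)}}{\sin(\pi/2r)},\qquad d\mu=\frac1\pi\,t^{\frac1{2r}-1}dt.\tag{15}$$
Replacing $u$ by $\gamma u$ in the performance output multiplies all costs by $\gamma^{2-1/r}$. Throughout this section $\rho(E)=p|E|$ with $p>0$.

### A. Local Error

Here $Q$ is the Laplacian of the ring. Let $j_M$ be the optimal cost per site for band size $M$, and let $j_\infty$ be the limit of the centralized cost per site as $N\to\infty$.

**Proposition VII.1.** *The least optimal pattern for (6) is a band or the full pattern. For $2M+1<N$,*
$$j_M-j_\infty=\frac1\pi\int_0^\infty\Big(2\sinh\frac\kappa2\Big)^{1/r}\big(1-\tanh((M+1)\kappa)\big)\,d\kappa.\tag{16}$$
*The right side is strictly convex in $M$. As $M\to\infty$ it is asymptotic to $c_rM^{-1-1/r}$, where $c_r=\frac1\pi\int_0^\infty\tau^{1/r}(1-\tanh\tau)\,d\tau$.*

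*Proof.* By Theorem VI.1(a), the least optimal pattern is invariant under rotations and reflections. By (11), sites outside the component of $n$ in $S_n$ contribute nothing, so each $S_n$ is connected. It is therefore an arc centered at $n$ or the whole ring.

Let $S=\{-M,\dots,M\}$ and $t=2\cosh\kappa-2$. Direct substitution shows that
$$[(Q_S+tI)^{-1}]_{m0}=\frac{\sinh((M+1-|m|)\kappa)}{2\sinh\kappa\,\cosh((M+1)\kappa)}.$$
By (1) and (10),
$$j_M=\int\Big(1-\frac{t\tanh((M+1)\kappa)}{2\sinh\kappa}\Big)d\mu(t).$$
Similarly,
$$j_\infty=\frac1{2\pi}\int_{-\pi}^\pi f(2-2\cos\theta)\,d\theta=\int\Big(1-\frac t{2\sinh\kappa}\Big)d\mu(t).$$
Subtracting, and using (15) with $dt=2\sinh\kappa\,d\kappa$, gives (16). Strict convexity follows from that of $1-\tanh$ on $(0,\infty)$.

For the asymptotics, substitute $\tau=(M+1)\kappa$. Dominated convergence applies because $(M+1)\sinh\frac{\tau}{2(M+1)}\le\sinh\frac\tau2$. ∎

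The restriction to bands in [1] thus loses nothing at any uniform price. For large platoons the gap decays as $M^{-3/2}$, so the apparently exponential convergence reported there is algebraic.

Convexity in $M$ is consistent with Theorem IV.2. Successive widenings add different and more distant links, whereas the theorem compares the value of the same link in different patterns.

### B. Deviation from Average

Here $Q=I-\frac1N\mathbf 1\mathbf 1^T$. If $|S|=m$, then $Q_S$ has the eigenvalue $1-m/N$ on constant vectors and the eigenvalue $1$ on their orthogonal complement. By (10), and (2) with $c=1$,
$$J_n(S)=f(1)-\frac{f(1)-f(1-m/N)}m=f(1)-\sum_{k\ge1}\frac{\beta_k\,m^{k-1}}{N^k}.$$
This is concave in $m$. All links are now interchangeable, so increasing returns show up directly as the accelerating improvement observed in [1].

A concave function is minimized at an endpoint. Hence the full pattern solves (6) for $p\le p^*$, and the empty pattern solves it for $p\ge p^*$, where
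$$p^*=\frac{f(1-1/N)-(1-1/N)f(1)}{N-1}.$$

## VIII. Conclusion

For identical or first-order decoupled subsystems with a consensus-type cost, communication links have increasing returns, and the best priced closed-loop pattern can be computed exactly. For matched disturbances of common intensity, the same holds for clusters of arbitrary decoupled subsystems. Both problems are NP-hard without such assumptions. Communication delays, limits on cluster size, and general patterns for coupled dynamics are not covered here.

## Appendix: Proofs of Theorems

### A. Proof of Lemma IV.1

(a) Write $Q_S=\sum_k\lambda_k\psi_k\psi_k^T$ with orthonormal $\psi_k$. Let $P_\epsilon(\lambda)$ be the stabilizing Riccati solution for one subsystem with state weight $\lambda Y+Y_0+\epsilon I$. Then $\sum_k\psi_k\psi_k^T\otimes P_\epsilon(\lambda_k)$ is the stabilizing solution of (5). Letting $\epsilon\to0$ gives (10).

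Let $\mathcal A$ be the real affine space of solutions of (4) for one subsystem. Then
$$f(\lambda)=\inf_{\Phi\in\mathcal A}\ \lambda q_1(\Phi)+q_0(\Phi),$$
where
$$q_1=\|Y^{1/2}\Phi^x\bar B_1\|_{\mathcal H_2}^2,\qquad q_0=\|Y_0^{1/2}\Phi^x\bar B_1\|^2_{\mathcal H_2}+\|\Phi^u\bar B_1\|^2_{\mathcal H_2}.$$

On a finite-dimensional affine subspace of $\mathcal A$, both $q_0$ and $q_1$ are nonnegative quadratic polynomials. Each attains its minimum, and their positive semidefinite Hessians can be diagonalized by a common congruence. In suitable coordinates $\xi$,
$$q_1=m_1+\sum_k\alpha_k(\xi_k-\eta_k)^2,\qquad q_0=m_0+\sum_k\alpha_k'(\xi_k-\eta_k')^2,$$
with $m_0,m_1,\alpha_k,\alpha_k'\ge0$. The minimum of $\lambda q_1+q_0$ on this subspace is
$$m_0+m_1\lambda+\sum_{k:\ \alpha_k\alpha_k'>0}\alpha_k'(\eta_k-\eta_k')^2\,\frac{\lambda}{\lambda+\alpha_k'/\alpha_k},$$
which has the form (1).

Choose an increasing sequence of such subspaces whose union contains a minimizing sequence for each rational $\lambda>0$. The restricted minima decrease to a function that agrees with $f$ at the positive rationals. Both functions are finite and concave, hence continuous on $(0,\infty)$, and so they agree there. Closure under pointwise limits gives (1) for $\lambda>0$.

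Finally, $f$ is nondecreasing, and it is upper semicontinuous as an infimum of affine functions. Thus $f(0+)=f(0)$, and (1) also holds at $0$.

(b) In the coordinates $x_n/|b_n|$, the input coefficients are $\pm1$ and the disturbance coefficients are $\sigma_n/|b_n|$. The value $J_n(S)$ is an infimum of trajectory costs, so it does not depend on the coordinates. Since $A$ is diagonal, (5) becomes
$$(P-A_S)^2=\tilde Q_S+\epsilon I.$$
Its stabilizing solution is $A_S+(\tilde Q_S+\epsilon I)^{1/2}$. Let $\epsilon\to0$. ∎

### B. Proof of Theorem IV.3

Suppose that every cycle contains an even number of positive entries. By Harary's theorem [23], there is a diagonal matrix $D$ with entries $\pm1$ such that $DQD$ has nonpositive off-diagonal entries. Replacing $Q$ by $DQD$ does not change (10), so Theorem IV.2 applies.

Otherwise, take a shortest cycle with an odd number of positive entries. It has no chord, since a chord would split it into two shorter cycles, one with the same property. Label its sites $Z=\{0,\dots,\ell-1\}$ in order.

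Choose $Q=I-\epsilon W$, where $W$ has zero diagonal and $-W_{ij}\in\{0,\pm1\}$ is the prescribed sign. For small $\epsilon>0$ we have $Q\succ0$. The product of the entries of $W$ around the cycle is $-1$.

If $\ell=2k+1$, put $(i,j)=(k,k+1)$. If $\ell=2k$, put $(i,j)=(k-1,k)$. By (2) with $c=1$ and inclusion–exclusion,
$$\begin{aligned}\Delta&:=J_0(Z)-J_0(Z\setminus\{i\})-J_0(Z\setminus\{j\})+J_0(Z\setminus\{i,j\})\\&=-\sum_{m\ge1}\beta_m\epsilon^mN_m.\end{aligned}$$
Here $N_m$ is the signed count of closed walks of length $m$ at $0$ that stay in $Z$ and visit both $i$ and $j$. There are no such walks for $m<\ell$.

If $\ell$ is odd, the only such walks of length $\ell$ are the two traversals of the cycle, so $N_\ell=-2$. If $\ell$ is even, there is one more: the walk that goes to $j$ through $i$ and retraces its steps. It has sign $+1$, so $N_\ell=-1$.

Since $\beta_\ell>0$, we get $\Delta>0$ for small $\epsilon$. Submodularity would require $\Delta\le0$. ∎

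### C. Proof of Theorem VI.1(c)

The cases $L=0$ and $L\ge N(N-1)$ are trivial. Otherwise we use a standard parametric search. Maintain patterns $E^-,E^+$ with $|E^-|<L\le|E^+|$ that are optimal at uniform prices $p^-\ge p^+\ge0$. Start with the empty pattern, which is optimal at large prices, and the full pattern, which is optimal at price $0$.

The two patterns have equal value at the price
$$p=\frac{J(E^-)-J(E^+)}{|E^+|-|E^-|}\in[p^+,p^-].$$
Solve (6) at this price. If the solution is strictly better than $E^\pm$, its size lies strictly between $|E^-|$ and $|E^+|$. Otherwise it would also beat $E^-$ at $p^-$ or $E^+$ at $p^+$. Replace $E^-$ by it if it has fewer than $L$ links, and replace $E^+$ if not. After at most $N(N-1)$ rounds, both patterns are optimal at the same price $p$.

The objective separates over the sets $S_n$. We may therefore change $E^-$ into $E^+$ one set $S_n$ at a time, staying optimal at price $p$. Each change adds at most $N-1$ links, so the first pattern $E$ with $|E|\ge L$ has $|E|\le L+N-2$. For any $E'$ with $|E'|\le L$,
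$$J(E)\le J(E')+p(|E'|-|E|)\le J(E').\qquad∎$$

### D. Proof of Theorem VI.3

Label the sites $0,\dots,N-1$ and take $\sigma_0=1$. Then $J_0(S)=[Q_S^{1/2}]_{00}$.

*(a), (b).* As in the hardness proof for sparse regression [25], we reduce from the NP-complete problem Exact Cover by 3-Sets [24]. An instance consists of triples $T_1,\dots,T_{N-1}$ in a set of $3q$ elements, and asks whether $q$ of them cover the set. We may assume $N\ge q+1$. Put
$$p=\frac1{q+1},\qquad\kappa=4q(q+1),\qquad C_1=\begin{bmatrix}\mathbf 1&\kappa\mathbf 1_{T_1}&\cdots&\kappa\mathbf 1_{T_{N-1}}\end{bmatrix},$$
and let $Q=C_1^TC_1$. Define $F(S)=J_0(S)+p(|S|-1)$ for $S\ni0$.

If $S\setminus\{0\}$ indexes an exact cover, then $\xi=e_0-\kappa^{-1}\sum_{i\in S\setminus\{0\}}e_i$ lies in $\ker Q_S$. Hence
$$J_0(S)=(e_0-\xi)^TQ_S^{1/2}e_0\le\frac{\sqrt q}{\kappa}\sqrt{3q}<\frac p2,$$
so $F(S)<1-p/2$.

For any other $S$ there are two cases. If $|S|-1\ge q+1$, then $F(S)\ge1$. If not, some element is uncovered. The corresponding row of $C_1$ shows that $Q_S\succeq e_0e_0^T$, and operator monotonicity of the square root gives $F(S)\ge J_0(S)\ge1$.

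Thus, when an exact cover exists, every $S$ within $p/2\ge1/(2N)$ of $\min F$ yields one.

For (a), take all $\sigma_n=1$. The objective separates over sites, so a nearly optimal pattern has a nearly optimal $S_0$. For (b), take $\sigma_n=0$ for $n\ne0$. A partition in which $0$ belongs to the cluster $S$ has value at least $F(S)$, with equality when the other clusters are singletons. A nearly optimal partition therefore also gives a nearly optimal $S$.

*(c).* We reduce from the NP-complete problem of finding a clique of size $L\ge2$ [24]. Given a graph on $\{1,\dots,N-1\}$, add a site $0$ adjacent to all others, and let $W$ be the resulting adjacency matrix. Put $Q=NI-W$ and $\sigma_n=0$ for $n\neq0$. Since $\|W\|\le N-1$, Assumption C holds, and (2) with $c=N$ gives
$$J(E)=J_0(S_0)=\sqrt N-\sum_{k\ge1}\beta_k[(W_{S_0})^k]_{00},\qquad\beta_3=\frac{N^{-5/2}}{16}.$$

If $|E|\le L$, then $|S_0|\le L+1$. Each walk count is then at most its value for the complete graph on $L+1$ sites, with equality when $S_0\setminus\{0\}$ is an $L$-clique. Otherwise the count for $k=3$, which is twice the number of edges in $S_0\setminus\{0\}$, is smaller by at least $2$. The cost is then larger by at least $N^{-5/2}/8$.

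So if an $L$-clique exists, every feasible pattern within $N^{-3}/10$ of the optimum reveals one. ∎
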